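# Tight Round Complexity of Weighted Proximal Operators for Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network with an adaptive optimizer and a group penalty requires a weighted proximal operator at every step. Without the weights, this operator costs one norm per group. With them, it is approximated by a numerical solver that sums over the group repeatedly. In this paper, we determine how many such sums are needed. If $B$ weighted sums of squares are computed per round, and the preconditioner has condition number at most $\kappa$, then the optimal deterministic solver reaches relative accuracy $\varepsilon$ in
$$\log_{B+1}\Big(\log_2\tfrac1\varepsilon\cdot\log_2\min\{\kappa,\tfrac1\varepsilon\}\Big)$$
rounds, up to an additive absolute constant. This holds for the mixed $\ell_1/\ell_2$ norm and, after a shift of the preconditioner, for group MCP. The lower bound allows arbitrary weights and unlimited computation between rounds. It extends to sums of arbitrary elementwise functions under arbitrarily small rounding error. Finally, we show that the Newton-Raphson routine proposed for this problem can need exponentially more rounds than the optimum.

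## 1 Introduction

A common way to remove whole channels or rows from a neural network is to minimize an objective of the form
$$f(x)+\sum_{g\in\mathcal G}\lambda_g\|x_g\|_2,$$
where $f$ is the training loss and $\mathcal G$ is a collection of disjoint groups of parameters. Proximal gradient descent handles the penalty almost for free: it computes the norm of each group and rescales the group accordingly.

This simplicity is lost with adaptive optimizers such as Adam, because the proximal step must then be taken in the metric of a diagonal preconditioner. Deleu & Bengio (2021) expressed the resulting *weighted proximal operator* through the root of a scalar equation, both for the penalty above and for group MCP. They observed that this equation offers no closed form, and compared three iterative solvers by counting iterations. Newton-Raphson was the fastest.

All three solvers alternate elementwise operations with *reductions*, that is, sums over the group. Each round of reductions is a pass over the parameters, and also a synchronization if the group is split across devices. It is therefore natural to ask how far the number of rounds can be lowered. A solver knows the preconditioner and need not evaluate the scalar equation at all. It could compute moments, histograms, or any other weighted statistic, and a few well-chosen statistics might conceivably suffice.

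In this paper, we determine the optimal number of rounds up to an additive absolute constant, simultaneously for every accuracy, condition number, and number of reductions per round. With one reduction per round, the answer is $\log_2\log_2(1/\varepsilon)+O(1)$ when the condition number is at most $2$, and $2\log_2\log_2(1/\varepsilon)+O(1)$ when it is unrestricted. Our main contribution is the lower bound. The matching solver combines classical ingredients.

## 2 Related work

**Solvers for the scalar equation.** The equation studied here also appears in exact block updates for the group Lasso (Puig et al., 2009; Foygel & Drton, 2010), which Yu & Jin (2026) recently extended to richer penalties. In adaptive optimization, Duchi et al. (2011) use bisection, and Melchior et al. (2019) iterate the unweighted operator (AdaProx). It is also the secular equation of the trust-region subproblem (Moré & Sorensen, 1983). In that setting, Ye (1992) obtained $O(\log\log(1/\varepsilon))$ iterations by running a geometric search before Newton's method. Our solver follows his plan, with Newton's method replaced by interpolation with memory (Traub, 1964).

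**Lower bounds for root finding.** Brent et al. (1973) showed that iterations using a function and its first $B-1$ derivatives have order at most $B+1$. Closest to our work, Colbrook (2026) proved the conjecture of Kung & Traub (1974) that $n$ function or derivative evaluations without memory give order at most $2^{n-1}$. His proof uses an adversary based on Wronskians, and he also treats grouped evaluations. The principle that an evaluation can at most double the number of correct digits belongs to this line of work, and the second half of our proof also relies on Wronskians.

These results concern the local order of methods that must handle general smooth or analytic functions. Likewise, the optimality of bisection under arbitrary linear information (Sikorski, 1982) concerns general smooth functions with a sign change. Our adversary is confined to positive combinations of known rational functions, and must answer arbitrary linear queries. Our bound is also non-asymptotic, and its dependence on $\kappa$ is a global effect that a local order does not capture.

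**Other cost models.** Renegar (1987) proved an $\Omega(\log\log(1/\varepsilon))$ bound on the arithmetic operations needed to approximate roots of polynomials. That bound already applies to square roots, so it does not separate the weighted operator from the unweighted one. Carmon & Duchi (2018) bound the number of matrix-vector products for trust-region problems with an unknown matrix, whereas our matrix is known and diagonal.

## 3 Weighted proximal operators and their cost

Since the groups are disjoint, we work with a single group $x\in\mathbb R^n$.

### 3.1 The scalar equation

Let $D=\operatorname{diag}(d_1,\dots,d_n)$ be positive definite, let $\alpha,\lambda>0$, and define
$$z=\operatorname*{argmin}_{y\in\mathbb R^n}\ \tfrac12\langle y-x,D(y-x)\rangle+\alpha\lambda\|y\|_2 .$$
We call $a_i=\alpha\lambda/d_i$ the *poles*. By Theorem 1 of Deleu & Bengio (2021), $z=0$ if $\|Dx\|_2\le\alpha\lambda$. Otherwise
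$$z_i=\frac{\theta^\star x_i}{\theta^\star+a_i},\qquad\text{where }\theta^\star>0\text{ solves}\qquad G(\theta)\triangleq\sum_{i=1}^n\frac{x_i^2}{(\theta+a_i)^2}=1. \tag{1}$$
In particular, $\theta^\star=\|z\|_2\le\|x\|_2$. We also use their Propositions 1 and 3. The first says that replacing $\theta^\star$ by any $\tilde\theta>0$ in (1) moves $z$ by at most $|\tilde\theta-\theta^\star|$. The second gives the bracket
$$\frac{\|Dx\|_2-\alpha\lambda}{d_{\max}}\le\theta^\star\le\frac{\|Dx\|_2-\alpha\lambda}{d_{\min}}. \tag{2}$$

### 3.2 Rounds of reductions

**Definition 1.** A *solver* is a deterministic algorithm that knows $D$, $\alpha$, $\lambda$ and $\varepsilon$. In each round it chooses up to $B$ vectors $c\in\mathbb R^n$, as arbitrary functions of the earlier answers, and receives the exact values $\sum_i c_ix_i^2$. It finally returns multipliers $\sigma\in\mathbb R^n$. It is *$\varepsilon$-accurate* if $\|\sigma\odot x-z\|_2\le\varepsilon\|x\|_2$ for all $x$.

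One query gives $G$ or any of its derivatives at a point, or the inner product of any two known rescalings of $x$. Bisection and AdaProx are solvers with $B=1$, and Newton-Raphson is a solver with $B=2$. When $D$ is a multiple of the identity, one query gives $z$ exactly.

## 4 Round complexity of the weighted proximal operator

Throughout, $B\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$. We write
$$L=\log_2(1/\varepsilon),\qquad \Lambda=\log_2\min\{\kappa,1/\varepsilon\}.$$

**Theorem 1 (Lower bound).** *There is an absolute constant $C_0$ with the following property. If $0\le R\le\log_{B+1}(\Lambda L)-C_0$, then there is a matrix $D$ of size $n\le L^2$, with $d_{\max}/d_{\min}\le\kappa$, for which no solver with $R$ rounds is $\varepsilon$-accurate when $\alpha=\lambda=1$.*

The proof is given in Appendix A. It builds an adversary that plays in two phases.

In the first phase, the adversary hides the order of magnitude of $\theta^\star$. It keeps $B+1$ candidate ranges, and we show that $B$ linear queries always leave one of them essentially unconstrained.

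In the second phase, it hides the digits of $\theta^\star$. Suppose the root is known to lie in an interval of length $\ell$. For each $p$, the adversary keeps a $p$-dimensional space of undetected perturbations of $G$, of size roughly $\ell^p$ on that interval. After $B$ more queries, one direction survives from the space of dimension $B+1$, and it moves the root by roughly $\ell^{B+1}$. A quantitative Wronskian bound then rebuilds all the spaces on the smaller interval.

The costs of the two phases add up, because the first is arranged so that its queries barely restrict the perturbations used in the second. The next result shows that the sum is the right answer.

**Theorem 2 (Upper bound).** *For all $n,\alpha,\lambda$ and every $D$ with $d_{\max}/d_{\min}\le\kappa$, there is an $\varepsilon$-accurate solver with at most $\log_{B+1}(\Lambda L)+11$ rounds. It only queries $\|x\|_2^2$, $\|Dx\|_2^2$ and values of $G$.*

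The solver and its analysis are in Appendix B.1. Arbitrary weighted statistics thus save at most a constant number of rounds over plain evaluations of $G$.

Both results carry over to the penalty $\operatorname{MCP}(\|x\|_2;\beta,\lambda)$, in the regime $\alpha<\beta d_{\min}$ treated by Deleu & Bengio (2021).

**Corollary 1 (Group MCP).** *Theorem 1 (with $\beta=4$) and the round bound of Theorem 2 (for every $\beta$ in this regime) hold for group MCP, with $\kappa$ bounding the condition number of $D-(\alpha/\beta)I$.*

One may wonder whether sums that are not quadratic in $x$ could help. With exact arithmetic and an arbitrary function $\phi$, a single sum $\sum_i\phi(d_i,x_i)$ can encode all the pairs $(d_i,x_i)$: take the values of $\phi$ to be linearly independent over $\mathbb Q$. Any positive rounding error removes this loophole.

**Corollary 2 (Arbitrary elementwise functions).** *Fix $\nu>0$. Let solvers query $\sum_i\phi(d_i,x_i)$ and return $(\psi(d_i,x_i))_i$, for arbitrary adaptively chosen functions $\phi,\psi:\mathbb R^2\to\mathbb R$. Suppose that each answer may be wrong by up to $\nu\sum_i|\phi(d_i,x_i)|$. Then Theorem 1 holds with the same $C_0$, in a dimension that also depends on $\nu$.*

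The corollaries are proved in Appendices B.2 and B.3. The second gives a precise meaning to the absence of a closed form: no fixed number of such sums achieves every accuracy, whatever special functions are allowed.

## 5 Comparison with Newton-Raphson

Algorithm 3 of Deleu & Bengio (2021) applies Newton-Raphson to $G-1$, starting from the left end of (2). Near the root it doubles the number of correct digits with two reductions, where an optimal solver triples it. The gap is much larger far from the root.

**Proposition 1.** *For $\alpha=\lambda=1$, $D=\operatorname{diag}(1,\kappa)$ and $x=(\kappa+1,0)$, this algorithm needs at least $(\Lambda-2)/\log_2(3/2)$ iterations to reach error $\varepsilon\|x\|_2$.*

The proof is in Appendix B.4. For $\kappa=1/\varepsilon$, this is $\Omega(L)$ rounds, against an optimum of $2\log_3L+O(1)$. This particular example is repaired by applying Newton's method to $G^{-1/2}$, as Moré & Sorensen (1983) do. Theorem 1 limits what any such reformulation can achieve in general.

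## 6 Conclusion

A diagonal preconditioner raises the cost of a group proximal step from one reduction to $\log_{B+1}(\Lambda L)+O(1)$ rounds. Of these, $\log_{B+1}\Lambda$ find the scale of the solution and $\log_{B+1}L$ find its digits. No choice of statistics merges the two tasks.

These are worst-case bounds for a single proximal step, and we have not tried to make $C_0$ small. They do not contradict the low average iteration counts observed during training. We leave open whether randomization, or a warm start from the previous training step, provably lowers the cost.

## A Proof of the lower bound

Let $q=B+1$ and $\alpha=\lambda=1$. The letter $C$ denotes absolute constants that may change from line to line. We measure the first $k$ Taylor coefficients of a function $f$ at $t$, at scale $\ell$, by
$$[f]_{t,\ell,k}=\max_{0\le i<k}\ \ell^i\,|f^{(i)}(t)|/i!\,.$$

### A.1 The hard instances

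The coordinates form blocks $j=0,\dots,H$. Block $0$ is a single coordinate, with pole $1$ and weight $\pi=1$. Each block $j\ge1$ has $M\ge q$ coordinates, with poles $a_{j,i}=2^{-j}\rho_i$ and weights $\pi_i$, chosen as follows.

- The sequence $(\rho_i)=(1,\frac32,\frac54,\frac74,\frac98,\dots)$ lists the dyadic rationals of $[1,2)$ by increasing denominator. Its first $k$ terms are at least $1/(2k)$ apart.
- We set $\pi_i=2^{-i}$ for $i<M$ and $\pi_M=2^{1-M}$, so the weights of a block sum to $1$.

This defines $D$, whose condition number is $2^H$.

We parametrize the input by a vector $m\ge0$, through $x_{j,i}^2=\pi_ia_{j,i}^2m_{j,i}$. Queries are then linear functionals of $m$. We call $m$ *consistent* if it reproduces all the answers given so far. We call it *admissible* if $m_0\ge1/4$ and all its entries lie in $[\omega,6]$, where $\omega>0$ depends only on $q$ and $H$ and is fixed in Appendix A.2. Admissible inputs satisfy $|x_0|\ge1/2$ and $\|x\|_2^2\le14$.

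The adversary will select a block $j^\star\ge1$. For any real vector $v$, let $v_j$ be its restriction to block $j$, and define
$$\bar v_j=\sum_i\pi_iv_{j,i},\qquad g_v(\zeta)=\sum_{j,i}\pi_iv_{j,i}\Big(\frac{a_{j,i}}{2^{-j^\star}\zeta+a_{j,i}}\Big)^2 .$$
Thus $g_m(\zeta)=G(2^{-j^\star}\zeta)$. Let $J_0=[2,3]$ and $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,J_0)\le1\}$. On $\Omega$ we have $\operatorname{Re}\zeta\ge1$ and $|\zeta|\le4$, and each squared factor has modulus at most $1$. By Cauchy's estimate, a bound for a holomorphic function on $\Omega$ also bounds all its Taylor coefficients at points of $J_0$.

**Lemma 1.** *If $\xi$ is supported on the first $k\ge2$ coordinates of block $j^\star$, then $[g_\xi]_{t,1,k}\ge2^{-6k^2}\|\xi\|_1$ for all $t\in J_0$.*

*Proof.* The numbers $u_i=1/(t+\rho_i)$, $i\le k$, lie in $[1/5,1/3]$ and are at least $1/(50k)$ apart. The Taylor coefficient of $g_\xi$ of order $l$ is $(-1)^l(l+1)\sum_i(\xi_i\pi_i\rho_i^2u_i^2)\,u_i^l$. Each Lagrange basis polynomial for the nodes $u_i$ has coefficients of $\ell_1$ norm at most $(100k)^k$. Hence
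$$|\xi_i|\,\pi_i\rho_i^2u_i^2\le(100k)^k[g_\xi]_{t,1,k}.$$
We conclude using $\pi_i\ge2^{-k}$ and $25k(200k)^k\le2^{6k^2}$. ∎

The following definition describes the state that the first phase hands over to the second.

**Definition 2.** The adversary is *ready* if there are a block $j^\star\ge1$, a norm $N$ and a number $\eta>0$ such that:

- **(R1)** $|g_v|\le N(v)$ on $\Omega$, for every $v$.
- **(R2)** For each $t\in J_0$ there is a consistent $m$ with $g_m(t)=1$ and $|g_m-1|\le\eta$ on $\Omega$, such that $m+v$ is admissible whenever $N(v)\le\eta/16$.
- **(R3)** For each $1\le s\le M/q$ there is an $s$-dimensional space $F_s$, annihilated by all past queries, such that $[g_v]_{t,1,qs}\ge2^{-20(qs)^2}N(v)$ for all $v\in F_s$ and $t\in J_0$.

### A.2 Hiding the scale of the root

Let $Q=100q$ and $\Gamma_s=Q^2s^3$. A *window of level $0$* is a single block. A *window of level $s$* is a run of consecutive blocks containing $q$ windows of level $s-1$, its *children*, with gaps of $\Gamma_s$ blocks before, between and after them. Its length satisfies $n_s=qn_{s-1}+(q+1)\Gamma_s$. Since $\sum_{u\ge1}u^3q^{-u}\le52/q$, we get $n_s\le79Q^2q^s$, and therefore
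$$qn_s\le Q^3q^s\le Q^{4s}. \tag{3}$$

**Proposition 2.** *If $H=1$, the adversary is ready before the first round. If $H=n_S$ with $S\ge1$, it can answer the first $S-1$ rounds and then be ready.*

*Proof.* For $H=1$, take $j^\star=1$, $N(v)=2\|v\|_\infty$, $\eta=11$ and $\omega=1/4$. Then (R1) is clear, and (R3) follows from Lemma 1. Since $g_{\mathbf 1}(t)\in[1/5,1/2]$ on $J_0$, the vector $m=\mathbf 1/g_{\mathbf 1}(t)$ satisfies (R2).

Now let $H=n_S$, $I_S=\{1,\dots,H\}$ and $I_{S+1}=\{0,\dots,H\}$. The adversary chooses nested windows $I_S\supset I_{S-1}\supset\dots\supset I_1$, one per round. Let $Z_s$ be the common kernel of the queries of the first $S-s$ rounds.

**Choice of the windows.** For a window $I$, define the *offset* $y_I(v)=\sum_{j<\min I}\bar v_j$. The *view* of $v$ from $I$ is the pair $(y_I(v),v|_I)$, which we measure in the sup norm. We maintain the following property: every possible view $\xi$ from $I_s$ is the view of some $v\in Z_s$ with
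$$\|v_j\|_\infty\le Q^{4u(u-s)}\|\xi\|_\infty\qquad\text{for all }s\le u\le S+1\text{ and }j\in I_u. \tag{4}$$
We call $v$ a *lift* of $\xi$. For $s=S$, a lift is obtained by placing the offset in block $0$.

Suppose that (4) holds for some $s\ge2$, and that the solver has chosen its next queries. Call $v$ *short* if $\|v_j\|_\infty\le qn_sQ^{4u(u-s)}$ for all $u\ge s$ and $j\in I_u$. We claim that for some child of $I_s$, every view of norm at most $1$ is the view of a short vector of $Z_{s-1}$.

Otherwise, each child $b=1,\dots,q$ has a view $\xi^b$ of norm at most $1$ for which this fails. Extend $\xi^b$ to a view from $I_s$ with offset zero, as follows:

1. Keep its entries on child $b$.
2. Fill the gap block just before child $b$ with the offset of $\xi^b$.
3. Fill the gap block just after child $b$ with the constant that makes the block averages sum to zero.
4. Set all other entries to zero.

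This extension has norm at most $n_s$. Its lift $w^b\in Z_s$ has view $\xi^b$ from child $b$, and view zero from every other child.

There are only $q-1$ new queries, so some nontrivial combination $\sum_bc_bw^b$ lies in $Z_{s-1}$. Scale it so that a coefficient of largest modulus, say $c_b$, equals $1$. The combination is then short and has view $\xi^b$ from child $b$, a contradiction.

We take $I_{s-1}$ to be a child given by the claim. By (3), property (4) holds for $s-1$.

**The answers.** Let $\omega_u=Q^{5u^3-5(S+1)^3}$, so that $\omega_{S+1}=1$ and $\omega_u/\omega_{u-1}\ge Q^{5u^2}$. Let $m^S$ be the unit vector of block $0$.

Once $I_{s-1}$ is chosen, consider the view from $I_s$ that equals $1$ on $I_s\setminus I_{s-1}$ and $0$ on $I_{s-1}$, and whose offset is minus the number of blocks of $I_s$ preceding $I_{s-1}$. Let $v^s\in Z_s$ be a lift of it. The adversary answers the current round according to
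$$m^{s-1}=m^s+\omega_sv^s .$$
This preserves the earlier answers. The view of $v^s$ from $I_{s-1}$ is zero, so the view of $m^{s-1}$ from $I_{s-1}$ is $(1,0)$.

After $S-1$ rounds, let $v^1$ range over the segment between lifts of the two views $(\pm2n_1,\mathbf 1)$ from $I_1$. All the vectors $m=m^1+\omega_1v^1$ are consistent.

Define the *level* $u(j)$ of a block $j$ as the least $u\ge1$ with $j\in I_u$. On a block of level $u$ we have $m_j=\omega_u\mathbf 1+\sum_{s<u}\omega_sv_j^s$. By (3) and (4),
$$\|m_j-\omega_u\mathbf 1\|_\infty\le\sum_{s<u}2n_s\,\omega_s\,Q^{4u(u-s)}\le2Q^{4u^2}\omega_{u-1}\le\omega_u/2. \tag{5}$$
In particular $m$ is positive, so the answers come from a valid input. We set $\omega=\omega_1/4$.

**Effect of distant blocks.** Let $j^\star$ be any child of $I_1$, and let $\theta=2^{-j^\star}\zeta$ with $\zeta\in\Omega$. For a pole $a$ of block $j$, the factor $(a/(\theta+a))^2$ is within $2|\theta|/a$ of $1$, and within $a/|\theta|$ of $0$. Use the first bound for $j<j^\star$ and the second for $j>j^\star$. In both cases the error is at most $8\cdot2^{-|j-j^\star|}$.

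A block of level $u+1$ lies at distance more than $\Gamma_u$ from $j^\star$. Let $1\le s\le S$, and suppose that $\|v_j\|_\infty\le Q^{5u(j)^3}$ outside $I_s$. Then, on $\Omega$,
$$\big|g_v-y_{I_s}(v)-g_{v|_{I_s}}\big|\le16\sum_{u\ge s}Q^{5(u+1)^3}2^{-\Gamma_u}\le2^{-\Gamma_s/2}. \tag{6}$$
The last step uses $5(u+1)^3\log_2Q\le\Gamma_u/4$, which holds because $Q\ge200$.

**Verification of (R1) and (R2).** Define
$$N(v)=(n_1+2)\max\Big\{|y_{I_1}(v)|,\ \max_j\frac{\omega_1}{\omega_{u(j)}}\|v_j\|_\infty\Big\},\qquad\eta=4n_1\omega_1 .$$
Then (6) with $s=1$ gives (R1).

Let $y\in[-2n_1,2n_1]$ be the offset of $v^1$. By (5), we may apply (6) to $m/\omega_1$, which gives
$$|g_m-1-\omega_1y|\le(n_1+1)\,\omega_1\quad\text{on }\Omega .$$
Hence $|g_m-1|\le\eta$. Moreover, for each $t\in J_0$, the value $g_m(t)-1$ changes sign along the segment, so it vanishes for some $m$. If $N(v)\le\eta/16$, then $\|v_j\|_\infty\le\omega_{u(j)}/4$, and $m+v$ is admissible by (5). This proves (R2).

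**Verification of (R3).** Fix $s\le M/q$, and let $k=qs$ and $s'=\min\{s,S\}$. For each of the first $k$ coordinate vectors of block $j^\star$, take a lift $w^i\in Z_{s'}$ of its view from $I_{s'}$. If $s\ge S$, take the coordinate vector itself.

Let $v=\sum_i\xi_iw^i$. This vector equals $\xi$ on block $j^\star$, vanishes on the rest of $I_{s'}$, and has offset zero from both $I_{s'}$ and $I_1$. Since $Q^{4u(u-1)}\le\omega_u/\omega_1$, property (4) gives $N(v)\le(n_1+2)\|\xi\|_1$.

If $s\ge S$, then $g_v=g_\xi$. Otherwise (6) gives
$$|g_v-g_\xi|\le2^{-\Gamma_s/2}\|\xi\|_1\le2^{-6k^2-1}\|\xi\|_1\quad\text{on }\Omega.$$
In both cases, Lemma 1 and $n_1+2\le Q^4$ yield
$$[g_v]_{t,1,k}\ge2^{-6k^2-1}\|\xi\|_1\ge2^{-20k^2}N(v).$$
Finally, $Z_1$ has codimension at most $Bs$ in $Z_{s'}$. It therefore meets the span of the $w^i$ in dimension at least $qs-Bs=s$, and we choose $F_s$ inside this intersection. ∎

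### A.3 A quantitative Wronskian bound

**Lemma 2.** *Let $k\ge2$, and let $\mathcal P$ be a $p$-dimensional space of real polynomials of degree less than $k$. For all $t\in[0,1]$ outside a set of measure at most $2^{-k}$,*
$$[P]_{t,1,p}\ge2^{-Ck^7}[P]_{0,1,k}\qquad\text{for all }P\in\mathcal P.$$

*Proof.* Write a basis $P_1,\dots,P_p$ as a $p\times k$ matrix of coefficients. Let $\Delta_U$ be its minor on the columns $U\subset\{0,\dots,k-1\}$, where $|U|=p$. Choose the basis so that a submatrix with the largest minor in modulus is the identity. Then $\max_U|\Delta_U|=1$, and by Cramer's rule all entries have modulus at most $1$.

By the Cauchy-Binet formula,
$$W(t)\triangleq\det\big[P_a^{(i)}(t)/i!\big]_{1\le a\le p,\ 0\le i<p}=\sum_U\Delta_UV_U\,t^{e(U)},\qquad e(U)=\sum_{l\in U}l-\binom p2 .$$
Here $0\le e(U)<k^2$, and
$$V_U=\det\Big[\binom li\Big]_{l\in U,\ i<p}=\frac{\prod_{l<l'\in U}(l'-l)}{\prod_{i<p}i!}$$
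is an integer between $1$ and $k^{k^2}$. To rule out cancellation, we find a point where one term dominates.

The convex function $\varphi(u)=\max_U(\ln|\Delta_U|+u\,e(U))$ has at most $k^2$ affine pieces. So a single set $U$ attains the maximum on a subinterval of $[0,2k^5]$ of length $2k^3$. Let $u$ be the midpoint of that subinterval, and put $\tau=\exp(u)$. Comparing at the two endpoints gives
$$|\Delta_{U'}|\,\tau^{e(U')}\le\exp(-k^3)\,|\Delta_U|\,\tau^{e(U)}\qquad\text{whenever }e(U')\ne e(U).$$
This covers every $U'$ obtained from $U$ by exchanging one element.

Multiply column $l$ by $\tau^l$, and row-reduce so that the columns $U$ form the identity. By Cramer's rule, all other entries now have modulus at most $\exp(-k^3)$. Hence all other minors have modulus at most $k!\exp(-k^3)$. Since $\varphi(u)\ge0$,
$$|W(\tau)|\ge\exp(\varphi(u))\big(1-2^kk^{k^2}k!\exp(-k^3)\big)\ge\tfrac12 .$$
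As $1\le\tau\le\exp(2k^5)$, some coefficient of $W$ has modulus at least $\exp(-2k^7)/(2k^2)$.

Suppose that $|W|<\delta$ on a subset of $[0,1]$ of measure greater than $2^{-k}$. This subset contains $k^2+1$ points that are at least $2^{-k}/k^2$ apart. Lagrange interpolation at these points bounds every coefficient of $W$ by $2^{Ck^3}\delta$. It follows that $|W(t)|\ge2^{-Ck^7}$ outside a set of measure at most $2^{-k}$.

For such $t$, the matrix defining $W(t)$ has entries of modulus at most $2^k$, so its inverse has entries of modulus at most $2^{Ck^7}$. For $P=\sum_ac_aP_a$, we obtain $[P]_{0,1,k}\le\|c\|_1\le2^{Ck^7}[P]_{t,1,p}$. ∎

We now transfer this bound to the functions $g_v$, with a constant that does not depend on the length of the interval.

**Lemma 3.** *Assume (R1) and (R3). There are numbers $K_s$, with $2^{20(qs)^2}\le K_s\le2^{C(qs)^8}$, such that the following holds. Let $F\subset F_s$ have dimension $p$, and let $J=[t_0,t_0+\ell]\subset J_0$. For all $t\in J$ outside a set of measure at most $2^{-qs}\ell$,*
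$$[g_v]_{t,\ell,p}\ge K_s^{-1}[g_v]_{t_0,\ell,qs}\qquad\text{for all }v\in F.$$

*Proof.* Let $k=qs$ and $A=2^{20k^2}$, and let $K=2^{Ck^7}$ be the constant of Lemma 2. Put $\ell_*=1/(2^{k+2}AK)$ and $K_s=(2/\ell_*)^k$.

Suppose first that $\ell\le\ell_*$. Let $P_v$ be the Taylor polynomial of degree less than $k$ of $\tau\mapsto g_v(t_0+\ell\tau)$. By (R3),
$$[P_v]_{0,1,k}=[g_v]_{t_0,\ell,k}\ge\ell^{k-1}N(v)/A,$$
so $v\mapsto P_v$ is injective on $F$. By (R1), the Taylor remainder on the disc $|\tau|\le2$ is at most
$$2(2\ell)^kN(v)\le[P_v]_{0,1,k}/(2K).$$
Its Taylor coefficients at points of $[0,1]$ obey the same bound. Lemma 2 then gives the claim with the constant $2K\le K_s$.

If $\ell>\ell_*$, cut $J$ into equal pieces of length $\ell'\in[\ell_*/2,\ell_*]$, and apply the first case to each piece. Outside the exceptional sets,
$$[g_v]_{t,\ell,p}\ge[g_v]_{t,\ell',p}\ge\frac{(\ell')^{k-1}N(v)}{2KA}\ge\frac{N(v)}{K_s}\ge\frac{[g_v]_{t_0,\ell,k}}{K_s}.\qquad∎$$

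### A.4 Hiding the digits of the root

**Proposition 3.** *Suppose that the adversary is ready and $M\ge q^2(r+1)$. Then it can answer $r$ more rounds so that the following holds. There is an interval $J_r\subset J_0$ of length $\ell_r\ge2^{-Cq^{r+16}}$, each point of which solves $g_m=1$ for some admissible and consistent $m$.*

*Proof.* We construct intervals $J_r=[t_r,t_r+\ell_r]$ by induction, starting from $t_0=2$ and $\ell_0=1$. Write $\Pi_r=\prod_{u<r}\ell_u^B$. We maintain two invariants.

- **(I1)** Each $t\in J_r$ solves $g_{m+w}(t)=1$ for some consistent $m+w$, where $m$ is one of the vectors of (R2) and $N(w)\le(1-2^{-r})\eta/16$.
- **(I2)** For each $p\ge1$ with $s=p+rB\le M/q$, there is a $p$-dimensional space $F_{r,p}\subset F_s$, annihilated by all past queries, on which
$$[g_v]_{t_r,\ell_r,qs}\ge K_s^{-r-1}\,\ell_r^{\,p-1}\,\Pi_r\,N(v).$$

For $r=0$, they follow from (R2) and (R3).

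**Choice of the answers.** Suppose that the solver has chosen its next $B$ queries. For each $p$ with $s=p+(r+1)B\le M/q$, choose a $p$-dimensional subspace $F_{r+1,p}\subset F_{r,p+B}$ that these queries annihilate. Apply Lemma 3 to each of these spaces on $J_r$.

The exceptional sets have total measure at most $\sum_{s\ge1}4^{-s}\ell_r<\ell_r/2$. We can therefore choose $t_{r+1}$ in the left half of $J_r$, outside all of them. By (I2),
$$[g_v]_{t_{r+1},\ell_r,p}\ge K_s^{-r-2}\,\ell_r^{\,p-1}\,\Pi_{r+1}\,N(v)\qquad\text{for }v\in F_{r+1,p}. \tag{7}$$
The adversary answers according to the vector $m'=m+w$ that (I1) associates with $t_{r+1}$. We set
$$b=K_{1+(r+1)B}^{-r-2}\,\Pi_{r+1},\qquad\ell_{r+1}=2^{-r-7}\,b\le\ell_r/2 .$$

**Preservation of (I2).** This follows from (7), because
$$[g_v]_{t_{r+1},\ell_{r+1},qs}\ge(\ell_{r+1}/\ell_r)^{p-1}[g_v]_{t_{r+1},\ell_r,p}.$$

**Preservation of (I1).** Take $v\in F_{r+1,1}$ with $N(v)=1$. By (7), $|g_v(t_{r+1})|\ge b$. Cauchy's estimate gives $|g_v'|\le1$ and $|g_{m'}'|\le2\eta$ on $J_0$. So for every $t\in J_{r+1}$,
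$$|g_v(t)|\ge b/2,\qquad|g_{m'}(t)-1|\le2\eta\,\ell_{r+1}.$$
Hence $g_{m'+cv}(t)=1$ for some $c$ with $|c|\le4\eta\ell_{r+1}/b=2^{-r-1}\eta/16$. The vector $m'+cv$ is consistent, which proves (I1). All the vectors in (I1) are admissible by (R2).

**Length of the intervals.** Let $L_r=\log_2(1/\ell_r)$, so that $L_0=0$. For $r\ge1$,
$$L_r=\delta_r+B\sum_{u<r}L_u,\qquad\delta_r=r+6+(r+1)\log_2K_{1+rB}\le Cq^{16}r^9 .$$
The partial sums $T_r=\sum_{u\le r}L_u$ satisfy $T_r=qT_{r-1}+\delta_r$. Therefore
$$L_r\le T_r\le q^r\sum_{u\ge1}\delta_u2^{-u}\le Cq^{r+16}.\qquad∎$$

### A.5 Proof of Theorem 1

Assume that $q^{R+C_0}\le\Lambda L$, where $C_0$ is a large absolute constant. Since $\Lambda\le L$, we have $L\ge q^{(R+C_0)/2}$. In particular, $L\ge32$ and $M\triangleq q^2(R+1)\le L$.

If $\Lambda\ge2n_1$, let $S$ be the largest integer with $2n_S\le\Lambda$, and let $H=n_S$. Otherwise let $S=H=1$. In both cases,
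$$H\le\min\{\Lambda,L/2\},\qquad\Lambda<2n_{S+1}\le2Q^3q^S .$$
So the condition number $2^H$ is at most $\kappa$, and the dimension $1+HM$ is at most $L^2$.

Apply Proposition 2, padding the solver with empty rounds if $R<S-1$. Then apply Proposition 3 with $r=\max\{0,R-S+1\}$. If $r=0$, then $\ell_r=1$. Otherwise $q^r\le2Q^3q^{1-C_0}L$, and since $Q=100q$,
$$\log_2(1/\ell_r)\le Cq^{20-C_0}L\le L/4$$
for $C_0$ large enough.

We obtain two admissible inputs that produce the same answers, and whose roots $\theta^\star$ differ by at least $2^{-H}\ell_r\ge\varepsilon^{3/4}$. Both roots are at most $3/2$.

By (1), the correct multiplier on block $0$ is $\theta^\star/(1+\theta^\star)$. Its derivative in $\theta^\star$ is at least $4/25$ on $[0,3/2]$. The solver returns the same multiplier for both inputs, so it is wrong by at least $\varepsilon^{3/4}/13$ for one of them. Since $|x_0|\ge1/2$ and $\|x\|_2\le\sqrt{14}$, the relative error on that input is at least
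$$\varepsilon^{3/4}/100>2\varepsilon. \tag{8}$$
∎

## B Proofs of the remaining results

### B.1 The optimal solver (Theorem 2)

We keep the notation $q=B+1$. The solver has three stages.

**Initialization.** Query $\|x\|_2^2$ and $\|Dx\|_2^2$, and return zero if $\|Dx\|_2\le\alpha\lambda$. Next query $G(\varepsilon\|x\|_2)$. If it is at most $1$, then $\|z\|_2=\theta^\star\le\varepsilon\|x\|_2$, and we again return zero. Otherwise, intersect (2) with $[\varepsilon\|x\|_2,\|x\|_2]$. This brackets $\theta^\star$ between two numbers whose ratio is at most $2^\Lambda$.

**Finding the scale.** In each round, evaluate $G$ at the $B$ points that cut the bracket into $q$ parts of equal ratio, and keep a part containing the root. Since $2^{1/12}<17/16$, after $\lceil\log_q(12\Lambda)\rceil$ rounds we know a number $t$ with $\theta^\star\in[t,17t/16]$.

**Finding the digits.** Let $g(\zeta)=G(t\zeta)$, $\zeta^\star=\theta^\star/t$ and $\gamma=|g'(1)|$. In this proof, let $J_0=[1,17/16]$. The function $g$ is a nonnegative combination of terms $(\zeta+a_i/t)^{-2}$. Hence, on $J_0$,
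$$|g'|\ge\gamma/2,\qquad|g^{(k)}|/k!\le(k+1)\gamma/2\quad(k\ge1).$$

Put $\ell_r=8^{-q^r}$, so that $\ell_{r+1}=\ell_0\prod_{u\le r}\ell_u^B$. We maintain nested intervals $J_r\ni\zeta^\star$ of length at most $\ell_r/2$. First evaluate $g$ at two distinct points of $J_0$. Then, for $r=0,1,\dots$:

1. Evaluate $g$ at $B$ new distinct points of $J_r$.
2. Let $P$ be the polynomial of degree less than $k$ interpolating all $k=2+B(r+1)$ values of this stage.
3. Let $\hat\zeta$ minimize $|P-1|$ on $J_r$, and set $J_{r+1}=J_r\cap[\hat\zeta-\ell_{r+1}/4,\ \hat\zeta+\ell_{r+1}/4]$.

Since $k\ge3$, the interpolation error on $J_r$ satisfies
$$|g-P|\le\frac{(k+1)\gamma}{2}\,2^{-k}\,\ell_0^2\prod_{u\le r}\ell_u^B\le\frac{\gamma\,\ell_{r+1}}{32}.$$
As $|P(\hat\zeta)-1|\le|P(\zeta^\star)-1|$, we get $|g(\hat\zeta)-1|\le\gamma\ell_{r+1}/16$. Thus $|\hat\zeta-\zeta^\star|\le\ell_{r+1}/8$, and $\zeta^\star\in J_{r+1}$.

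After $r=\lceil\log_qL\rceil$ iterations, any $\tilde\theta\in tJ_r$ satisfies $|\tilde\theta-\theta^\star|\le\varepsilon t\le\varepsilon\|x\|_2$. The solver returns $\sigma_i=\tilde\theta/(\tilde\theta+a_i)$, which is $\varepsilon$-accurate by the stability result recalled in Section 3.1. The number of rounds is at most
$$3+\lceil\log_q(12\Lambda)\rceil+2+\lceil\log_qL\rceil\le\log_q(\Lambda L)+11.\qquad∎$$

### B.2 Group MCP (Corollary 1)

Let $\tilde D=D-(\alpha/\beta)I$ and $\tilde x=\tilde D^{-1}Dx$. Theorem 2 of Deleu & Bengio (2021) can be restated as follows. If $\|x\|_2>\beta\lambda$, the weighted proximal operator returns $x$. Otherwise it returns the vector $z$ of Section 3.1 for the pair $(\tilde D,\tilde x)$. Since $\tilde x$ is a known rescaling of $x$, queries and multipliers for the two vectors are interchangeable.

For the upper bound, query $\|x\|_2^2$ to decide which case applies. In the second case, run the solver of Appendix B.1 on $(\tilde D,\tilde x)$, with $\|x\|_2$ in place of $\|\tilde x\|_2$. This is valid because the penalty is nondecreasing in the modulus of each coordinate, so $|z_i|\le|x_i|$ and $\theta^\star\le\|x\|_2$.

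For the lower bound, let $(\tilde D,\tilde x)$ range over the admissible instances of Appendix A, and take $D=\tilde D+I/4$. Then $\|x\|_2\le\|\tilde x\|_2<4=\beta\lambda$. An $\varepsilon$-accurate solver for group MCP would have error at most $\varepsilon\|\tilde x\|_2$ on all these instances, contradicting (8). ∎

### B.3 Arbitrary elementwise functions (Corollary 2)

Take the matrix of Appendix A and repeat each diagonal entry $T$ times. For an admissible $m$, let $w_i=x_i^2$ denote the squared coordinates of the original input. They are linear in $m$, at most $6$, and bounded below by a positive number that does not depend on the solver.

Represent $m$ by setting $\lfloor Tw_i/7\rfloor$ copies of coordinate $i$ to $\sqrt{7/T}$, and the other copies to zero. The exact answer to a query $\phi$ differs from
$$\sum_i\Big[\frac{Tw_i}{7}\,\phi\big(d_i,\sqrt{7/T}\big)+\Big(T-\frac{Tw_i}{7}\Big)\phi(d_i,0)\Big]$$
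by at most $\sum_i\big(|\phi(d_i,\sqrt{7/T})|+|\phi(d_i,0)|\big)$.

For large $T$, every coordinate has at least $1/\nu$ copies of each kind, for every admissible $m$. The displayed value is then a permitted answer. It is affine in $m$, so the adversary of Appendix A applies. It produces two inputs for which the solver chooses the same $\psi$, and hence the same multiplier on the nonzero copies of block $0$.

As $T\to\infty$, the squared norm of the copies of coordinate $i$ tends to $w_i$, uniformly over admissible $m$. The root is a continuous function of these squared norms, and the admissible set is compact. So for some $T$ independent of the solver, (8) still gives a relative error greater than $\varepsilon$. ∎

### B.4 Newton-Raphson (Proposition 1)

Here $G(\theta)=(\kappa+1)^2/(\theta+1)^2$ and $\theta^\star=\kappa$, and the initial point is $\theta_0=1$. By convexity, the iterates increase toward $\theta^\star$. With $u_k=\theta_k+1$, the Newton step reads
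$$u_{k+1}=u_k\Big(1+\frac{1-1/G(\theta_k)}{2}\Big)\le\frac32\,u_k,$$
so $u_k\le2(3/2)^k$. The error of the output, divided by $\|x\|_2$, equals $1/u_k-1/(\kappa+1)$. For it to be at most $\varepsilon$, we need $u_k\ge2^{\Lambda-1}$. This requires $(3/2)^k\ge2^{\Lambda-2}$. ∎
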